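# Exact Incremental Centroid Summarization Under Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid-based extractive summarizers describe a review set by the $k$ sentences whose representations lie closest to the mean. When reviews arrive one at a time, the summary has to follow a moving centroid, and the distribution of the reviews may itself change. We determine the cost of maintaining the exact summary as a function of the drift $V$, the sum of the total variation distances between consecutive distributions. One algorithm, which does not know $V$, processes $n$ points in expected time $\tilde O(n(k+(nV)^{1/3}+V))$ if the distributions are fixed in advance, and $\tilde O(n(k+(nV)^{1/2}))$ if they may react to the past. The hidden factors are polynomial in the dimension, the bit length and $\log n$. The distributions are otherwise arbitrary. Under the Orthogonal Vectors Hypothesis, both exponents are optimal for $k=1$ at every polynomial drift rate. In particular, constant total drift costs $n^{4/3\pm o(1)}$ in the first model and $n^{3/2\pm o(1)}$ in the second.

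## 1 Introduction

An extractive opinion summary is a short selection of sentences that represents the reviews of a product. CentroidRank (Radev et al., 2004) selects the sentences nearest to the centroid in a representation space. Since every new review moves the centroid, keeping the summary current requires a nearest neighbour query at every step.

Basu Roy Chowdhury et al. (2024) formulated this incremental task and proposed CoverSumm. It keeps a reservoir of points near a recent centroid and refills it from a cover tree when the centroid has moved too far. Their analysis mainly concerns samples from one distribution, and it treats one specific pattern of drift. In their experiment with a continually shifting mean, CoverSumm loses its advantage over the plain cover tree, and they name this dependence on the distribution as a limitation. Opinions do change, sometimes in response to the displayed summary. How much drift can any exact summarizer tolerate, and at what cost?

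We answer this question for all drift rates, from identically distributed points ($V=0$) to worst-case sequences ($V=n$).

| Drift | Optimal total time for $k=1$ | At $V=1$ |
|---|---|---|
| Oblivious | $n\,(1+(nV)^{1/3}+V)$ | $n^{4/3}$ |
| Adaptive | $n\,(1+(nV)^{1/2})$ | $n^{3/2}$ |

The cube root reflects a competition between drift and sampling noise. Divide the stream into $m$ parts, and measure length in units of the random fluctuation of one part. Drift can bend the running sum by about $\sqrt{nV}/m$ within a part, while the noise accumulated earlier has size $\sqrt m$. An oblivious adversary therefore loses control of the centroid at $m=(nV)^{1/3}$. The difficulty is to turn this loss of control into a fast exact algorithm, for arbitrary data in high dimension. Our contributions are as follows.

- We give an always-correct algorithm, DriftSumm, whose reservoirs are attached to Voronoi cells of random samples (Section 3).
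- We bound its running time under both kinds of drift. The main geometric step charges rebuilding to events of codimension two, which a noisy path rarely meets (Section 3.1).
- We prove matching conditional lower bounds, which also apply to offline algorithms (Section 4).

## 2 Preliminaries & Background

### 2.1 Problem Formulation

Points $x_1,\dots,x_n\in\mathbb Z^D$ arrive in order. Their coordinates have absolute value at most $2^B$, where $B\ge1$. Finite-precision representations have this form after scaling. At time $t$ the algorithm must output the summary $\mathbf S_t$: the $\min(k,t)$ indices $j\le t$ for which $x_j$ is closest to $\mu_t=\frac1t\sum_{i\le t}x_i$. Distances are Euclidean, and ties are broken by index.

**Drift.** Let $P_t$ be the conditional law of $x_t$ given the earlier points. The stream has *drift at most $V$*, where $0\le V\le n$, if almost surely
$$\sum_{t=2}^n \mathrm{TV}(P_{t-1},P_t)\le V .$$
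The drift is *oblivious* if the laws $P_t$ are deterministic, so that the points are independent. The general case is called *adaptive*. Exact summaries are functions of the past points, so adaptive drift includes reactions to the output. Put
$$\kappa_{\rm obl}(n,V)=1+(nV)^{1/3}+V,\qquad \kappa_{\rm ad}(n,V)=1+(nV)^{1/2}.$$

**Conventions.** Time is measured in bit operations on a random access machine. The notation $\tilde O$ hides a fixed polynomial in $D$, $B$ and $\log n$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(2nDB)^{-c}$, where the constant $c$ can be made as large as needed. We set $K=\lceil c'\log(2nDB)\rceil$, with $c'$ large in terms of $c$.

For a positive semidefinite matrix $M$, let $E(M)=\{x:xx^\top\preceq M\}$ be its ellipsoid, $M^+$ its pseudoinverse, and $\operatorname{pdet}M$ the product of its nonzero eigenvalues. If $M$ is integral, then $\operatorname{pdet}M\ge1$.

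### 2.2 Probabilistic Tools

Besides scalar Chernoff bounds, we use three results.

- **Gaussian coupling** (Zaitsev, 1987; see Berthet & Mason, 2006, (1.1)). Consider a sum of independent centred vectors in $\mathbb R^r$, each of norm at most $\rho$. For each $\lambda>0$, it can be coupled with a centred Gaussian of the same covariance so that their distance exceeds $\lambda$ with probability at most $c_1r^2\exp(-c_2\lambda/(r^2\rho))$. The constants $c_1,c_2>0$ are absolute.
- **Vector Bernstein inequality** (Pinelis, 1994). Consider independent centred Euclidean vectors of norm at most 2 whose expected squared norms sum to at most $\sigma^2$. Their sum has norm at least $\lambda$ with probability at most $2\exp(-\lambda^2/(2\sigma^2+4\lambda))$.
- **Matrix Chernoff bound** (Tropp, 2012). Consider independent positive semidefinite $r\times r$ matrices of norm at most 1 whose expectations sum to $hI$. Their sum dominates $hI/2$ except with probability $re^{-h/8}$.

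### 2.3 Baselines

**Brute force and cover trees.** Rescanning the points takes $\Theta(n^2)$ distance evaluations. Guarantees for cover trees depend on expansion constants (Beygelzimer et al., 2006; Elkin & Kurlin, 2023), which can be of order $n$ in high dimension.

**Ball reservoirs.** CoverSumm stores the points within distance $d_k+\lambda$ of the centroid. Here $d_k$ is the distance to the $k$-th neighbour, and $\lambda$ has order $b\sqrt{D\log t/t}$ for coordinates of range $b$. This reservoir can be large even without drift. If the distribution has mean zero and lies on a sphere about the origin, all distances to $\mu_t$ agree to within $2|\mu_t|$. This is less than $\lambda$ with probability tending to one, and then the reservoir contains every point.

## 3 Summarization Under Drift (DriftSumm)

**Outline.** We arrange the points in nested random samples and the times in nested windows. A reservoir belongs to one sample point and one window, and it lists the points that can beat that sample point on a certain region. Reservoirs are built only when needed, using those of the next smaller sample. They are kept, so returning to an earlier region is cheap.

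**Blocks.** Following Bentley & Saxe (1980), we split the first $t$ points into blocks according to the binary expansion of $t$, and merge the $k$ best points of each block. A block of size $N=2^L$ is used for $N$ consecutive times. Blocks of size one are trivial. In a block created at time $t_0$ we may take $n=2t_0$, so the length of the stream need not be known.

Fix a block, number its points $1,\dots,N$, and put $d=D+1$. Define affine functions on $\mathbb R^d$ by
$$F_j(S,t)=t|x_j|^2-2\langle x_j,S\rangle+\theta_j .$$
The $\theta_j$ are independent and uniform on grids of $2^{(d+3)K}$ points in $[(j-1)/N,j/N)$. At the integer point (running sum, count), the order of the $F_j$ is the required order of the points, including ties.

It thus suffices to report the $k$ lowest functions at the queries
$$q_t=q_0+v_1+\dots+v_t,\qquad 0\le t\le N,$$
where each *step* $v_t$ is a new point with a coordinate 1 appended. In the analysis we condition on the past of the block, and we extend a stream that ends early by repeating its last law.

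**Windows.** The steps of a time interval $J=[s,t]$ are $s+1,\dots,t$. Write $v_I=\sum_{i\in I}v_i$. Let $\Gamma=4d$, and define
$$\omega(J)=(2L+2)\sum_I v_Iv_I^\top,\qquad C(J)=\operatorname{conv}\{q_i:i\in J\}+\Gamma E(\omega(J)),$$
where $I$ ranges over the dyadic intervals contained in the steps of $J$. Both are monotone in $J$, and $\omega$ is superadditive over intervals with disjoint steps. Any interval of steps is a disjoint union of at most $2L+2$ dyadic ones. Hence Cauchy–Schwarz gives
$$q_i-q_{i'}\in E(\omega(J))\qquad(i,i'\in J).\tag{1}$$

A *window* $W$ is a time interval with an integral positive semidefinite *shape* $M_W\succeq\omega(W)$, fixed when the window starts. The root window is $[0,N]$. Its shape is a sufficiently large multiple of the identity, with $\tilde O(1)$ bits. Windows of shape 0 are leaves. Every other window $W$ is divided online into children as follows.

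- The first child has shape 0.
- A child with start $s$ and shape $M$ ends just before the first $t\in W$ with $\omega([s,t])\not\preceq M$, or when $W$ ends.
- The next child starts at $t$. Its shape is $M'=M+\omega([s,t])$ if $M'\preceq M_W/\Gamma^2$. Otherwise its shape is 0, which we call a *reset*.

The resets divide $W$ into intervals called *runs*.

For a window starting at $s$, compute a rational decomposition $M_W=\sum_i\lambda_iu_iu_i^\top$ with linearly independent $u_i$ and $\lambda_i>0$. Choose powers of two $s_i\in[2\sqrt{d\lambda_i},4\sqrt{d\lambda_i}]$. The *region* of $W$ is the cross-polytope $\Pi_W=q_s+\operatorname{conv}\{\pm s_iu_i\}$, or $\{q_s\}$ for a leaf. It satisfies
$$q_s+2E(M_W)\subseteq\Pi_W\subseteq q_s+\Gamma E(M_W).\tag{2}$$

**Proposition 1 (Window hierarchy).** *The window tree has depth $\tilde O(1)$, each window has $\tilde O(1)$ children, and the tree can be maintained in time $\tilde O(1)$ per step. The region of a window contains its queries and the regions of its children. If a child $W$ belongs to a run $J$ of its parent, then $\Pi_W\subseteq C(J)$.*

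**Samples.** Order the functions uniformly at random, and let $R_l$ be the first $2^l$ of them, for $0\le l\le L$. The *level-$l$ cell* of $j\in R_l$ is
$$Z_l(j)=\{x\in\mathbb R^d:F_j(x)\le F_i(x)\text{ for all }i\in R_l\}.$$

**Proposition 2 (Good samples).** *With high probability the samples are* good, *meaning that for all $x\in\mathbb R^d$:*

- *(S1) no $d+2$ functions have the same value at $x$;*
- *(S2) for all $a\le l$, at most $\Lambda2^{l-a}$ functions $i\in R_l$ satisfy $F_i(x)\le\min_{j\in R_a}F_j(x)$, where $\Lambda=O(dK)$.*

Both proofs are in Appendix A.

**Reservoirs.** The reservoir $(l,j,W)$ consists of a set $U\subseteq Z_l(j)\cap\Pi_W$ of $O(d^2)$ points and the list
$$\mathcal R=\{i:F_i(u)\le F_j(u)\text{ for some }u\in U\}.$$
For $l<L$, its *short list* $\mathcal R\cap R_{l+1}$ is stored separately. The reservoir *covers* $x$ if $x\in\operatorname{conv}U$, which is checked by linear programming. In that case $x\in Z_l(j)$, and $\mathcal R$ contains every $i$ with $F_i(x)\le F_j(x)$. In particular, the short list contains all minimizers over $R_{l+1}$ at $x$. Level 0 has one special reservoir that lists all functions and covers all points.

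> **Algorithm 1: Locate$(l,x,W)$, for $x\in\Pi_W$.** Start with the level-0 reservoir. For $a=1,\dots,l$:
>
> 1. Use the current short list to find $j\in R_a$ minimizing $F_j(x)$.
> 2. Go through the windows $W'$ from the root to $W$, building $(a,j,W')$ if it does not exist. Stop at the first of these reservoirs that covers $x$, and make it current.
> 3. If none covers $x$, fail.

To *test* whether $x\in\Pi_W$ lies in $Z_l(j)$, call Locate$(l-1,x,W)$ and inspect the short list. If the call fails, answer no. A positive answer is always correct. It also identifies the functions of $R_l$ tied with $j$ at $x$, and gives access to a list containing all $i$ with $F_i(x)\le F_j(x)$.

> **Algorithm 2: Build$(l,j,W)$.** The caller holds a level-$(l-1)$ reservoir covering some point of $Z_l(j)\cap\Pi_W$.
>
> 1. By linear programming, find $y\in\Pi_W$ covered by that reservoir, with $F_j(y)\le F_i(y)$ for all $i$ in its short list. Then $y\in Z_l(j)$.
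> 2. For each vertex $z$ of $\Pi_W$, search for the last point of $Z_l(j)$ on $[y,z]$, using bisection with the test and then continued-fraction rounding. Test the resulting points, and let $T$ be the set of functions reported as tied with $j$.
> 3. Intersect each edge of $\Pi_W$ with $\{F_j\le F_i\text{ for all }i\in T\}$. Let $U$ consist of the endpoints that pass the test, and compute its lists. A one-point region counts as an edge.

Each point of $U$ is a vertex of $\Pi_W$ or the intersection of an edge with one hyperplane $F_i=F_j$. So it has $\tilde O(1)$ bits, uniformly over the levels. The same then holds for $y$, taken from a basic solution, and for the points sought in step 2. A fixed number $\tilde O(1)$ of bisections therefore recovers those points exactly whenever the test is exact. We use this number in all cases. Recursive calls go to smaller levels, so they terminate.

**DriftSumm algorithm.** At time $t$, update the windows and call Locate$(L,q_t,W)$ for the current leaf $W$. This gives a covering reservoir at every level, with a minimizer $j_l$ for each $l\ge1$. Scan the lists in the order $l=L,L-1,\dots,0$. Stop when a list contains $k$ functions with $F_i(q_t)\le F_{j_l}(q_t)$, or when $l=0$. Return the $\min(k,N)$ lowest functions in that list.

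### 3.1 Theoretical Analysis

We first identify the cells for which one reservoir serves a whole window.

Let $C$ be convex. A cell $Z=Z_l(j)$ is *plain* in $C$ if it misses $C$, or if there are $i,i'\in R_l$ such that every point of $C\setminus Z$ satisfies exactly one of
$$F_i<F_j,\qquad F_{i'}<F_j.$$
We allow $i$ or $i'$ to equal $j$. Informally, a plain cell looks like a slab within $C$.

A level-$l$ cell $Z$ is *blocked* in $C$ if, for some $a\le l$, there is a chain of cells $Z^a,\dots,Z^l=Z$ of levels $a,\dots,l$ such that $Z^a$ is not plain in $C$ and consecutive cells intersect within $C$. A cell blocked in $C$ is blocked in every larger convex set. No cell is blocked in a single point.

**Proposition 3 (Correctness of reservoirs).** *If $Z=Z_l(j)$ is not blocked in $\Pi_W$, then Build$(l,j,W)$ produces $\operatorname{conv}U=Z\cap\Pi_W$.*

*Proof.* We use induction on $l$. Let $x\in Z\cap\Pi_W$. No cell of a smaller level containing $x$ is blocked in $\Pi_W$, since its chain could be continued through $x$ to $Z$. By induction, Locate$(l-1,x,W)$ succeeds. Hence the test is exact on $\Pi_W$.

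The cell $Z$ is plain. Take $i,i'$ as in the definition. If $F_i<F_j$ somewhere in $\Pi_W$, this holds at a vertex $z$. Then $F_{i'}\ge F_j$ at $z$ and at $y$, and so on all of $[y,z]$. The segment therefore leaves $Z$ at a point where $F_i=F_j$, which gives $i\in T$. The same applies to $i'$. Thus the inequalities in step 3 define $Z\cap\Pi_W$.

It remains to show that every vertex of $Z\cap\Pi_W$ lies on an edge of $\Pi_W$. Any other vertex would be in the relative interior of a two-dimensional face, with the constraints for $i$ and $i'$ both tight and linearly independent on that face. A nearby point of the face would violate both constraints, contradicting plainness. ∎

For $j\in R_l$, consider the largest number of pairwise disjoint time intervals $J$ such that $Z_l(j)$ is blocked in $C(J)$. Let $X_l$ be the sum of these numbers over $j\in R_l$.

**Proposition 4 (Exact summaries and their cost).** *DriftSumm is always correct. Its expected time on a block is*
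$$\tilde O\Big(Nk+\sum_{l=1}^L N2^{-l}\,\mathbb E[X_l\mathbf 1_{\rm good}]\Big).$$

*Proof.* The region of a leaf is a point, so Locate succeeds there by Proposition 3. The last list scanned contains either all functions, or all functions up to a threshold met by at least $k$ of them. This proves correctness.

The time is always $\tilde O(N^{O(1)})$, so samples that are not good contribute negligibly. For good samples, short lists have size $\tilde O(1)$ and level-$l$ lists have size $\tilde O(N2^{-l})$. Apart from the builds that they trigger, Locate costs $\tilde O(1)$ and a level-$l$ Build costs $\tilde O(N2^{-l})$.

Suppose $(l,j,W)$ is built and $W$ has parent $W'$. Then $(l,j,W')$ failed to cover a point of $Z_l(j)\cap\Pi_{W'}$, so the cell is blocked in $\Pi_{W'}$. Unless $W'$ is the root, the cell is also blocked in $C(J)$, where $J$ is the run to which $W'$ belongs. Runs at the same depth are disjoint. By Proposition 1, at most $\tilde O(2^l+X_l)$ reservoirs are built at level $l$.

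Finally, a query scans level $l<L$ only if $R_{l+1}$ contains one of its $k$ lowest functions. The samples are independent of the queries, so this has probability at most $k2^{l+1}/N$. The expected scanning cost is $\tilde O(k)$ per query. ∎

Next we relate blocking to a property of a single convex set. Let $d'\le d+1$, and let $\mathbb B(z,\rho)$ be a closed ball in $\mathbb R^{d'}$. For a polyhedron $Y$, put
$$\mathcal N(Y)=\{u:|u|=1,\ \langle u,y-z\rangle\le\rho\text{ for all }y\in Y\}.$$
We call $Y$ *sharp at $(z,\rho)$* if it meets the ball and $\mathcal N(Y)$ contains two vectors whose lines form an angle of at least $30^\circ$. A *chart* is an affine map $\Phi:\mathbb R^{d'}\to\mathbb R^d$, not necessarily injective. A cell is sharp in a chart if its preimage is.

**Proposition 5 (Number of blocked cells).** *Fix good samples, a chart $\Phi$ and a ball $\mathbb B(z,\rho)$. Let $s_a$ be the number of level-$a$ cells that are sharp at $(z,\rho)$. Then the number of level-$l$ cells blocked in $\Phi(\mathbb B(z,\rho))$ is $\tilde O\big(\sum_{a\le l}2^{l-a}s_a\big)$.*

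**Proposition 6 (Probability of sharpness).** *Let $\zeta\in\mathbb R^{d'}$ be a sum of independent vectors of norm at most $\rho$. Suppose that $\operatorname{Cov}\zeta\succeq\operatorname{diag}(\sigma_0^2,\sigma^2,\dots,\sigma^2)$, with $\sigma>0$ and $\sigma_0\ge0$. For every polyhedron $Y$,*
$$\Pr[Y\text{ is sharp at }(\zeta,\rho)]\le\tilde O\Big(\frac{\rho^2}{\sigma^2}+\frac\rho\sigma\min\Big\{1,\frac\rho{\sigma_0}\Big\}\Big)+(2nDB)^{-c}.$$

This bound does not depend on the number of facets of $Y$. Applying it at every time scale, with charts adapted to the noise at that scale, gives the central estimate.

**Proposition 7 (Oblivious drift).** *Fix good samples. If the steps are independent with drift at most $V$, then $\mathbb EX_l=\tilde O(2^l\kappa_{\rm obl}(N,V))$. The same holds for a walk on $[s,N]$ with a fixed start $q_s$, counting intervals within $[s,N]$.*

**Proposition 8 (Adaptive drift).** *Fix good samples. Under adaptive drift at most $V$, we have $\mathbb EX_l=\tilde O(2^l\kappa_{\rm ad}(N,V))$.*

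Propositions 5–8 are proved in Appendix A. They yield the upper bound.

**Theorem 1 (Running time).** *Given only $D$, $B$ and $k$, DriftSumm outputs every summary exactly and online. On a stream of $n$ points with drift at most $V$, its expected total time is*
$$\tilde O\big(n(k+(nV)^{1/3}+V)\big)\quad\text{for oblivious drift},$$
$$\tilde O\big(n(k+(nV)^{1/2})\big)\quad\text{for adaptive drift}.$$

*Proof.* Let $\kappa$ denote the function for the relevant model. Conditionally on the past, the steps of a block have drift at most $V$ and are independent of its samples and perturbations. By Propositions 4, 7 and 8, a block of size $N$ costs $\tilde O(N(k+\kappa(n,V)))$. There are at most $n/N$ blocks of each of $O(\log n)$ sizes. Merging their answers costs $\tilde O(k)$ per time step. ∎

## 4 Optimality

We use the Orthogonal Vectors Hypothesis (OVH) in the following form. Given two sets of $u$ vectors in $\{0,1\}^D$, with $D=\lceil\log^2u\rceil$, no bounded-error randomized algorithm decides in time $O(u^{2-\varepsilon})$, for any fixed $\varepsilon>0$, whether some vector of the first set is orthogonal to some vector of the second. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

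**Theorem 2 (Lower bounds).** *Assume OVH. Fix $\gamma\in(-1,1]$ and $\varepsilon>0$, and put $V=n^\gamma$. In either drift model, let $\kappa$ be the corresponding quantity $\kappa_{\rm obl}(n,V)$ or $\kappa_{\rm ad}(n,V)$. No algorithm computes all summaries with probability $9/10$, on every stream of drift at most $V$, in expected time $n^{1-\varepsilon}\kappa\cdot\operatorname{poly}(D,B)$. This holds for $k=1$, even if the whole stream is given in advance.*

For $V\le1/n$, Theorem 1 is already nearly linear when $k=1$.

*Proof.* Let $\mathcal A$ be the first set of an instance. We may assume that the second set has no zero vector. Put
$$n=16u\lceil\ln u\rceil,\qquad m=\lfloor\kappa/\log^3n\rfloor,\qquad H=10nD.$$
For large $u$ we have $m\le u$ and $m=n^{\Omega(1)}$. Split the second set into groups of $m$ vectors, with repetition if needed. We construct one stream for each group $b_1,\dots,b_m$.

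The default law is uniform on $\mathcal A$. The first $n/2$ points follow it, and they include all of $\mathcal A$ with probability $1-o(1)$. Then come two phases for each $i$. In the first, each point is the *planted* point $-Hb_i$ with probability $\eta$, and otherwise follows the default law. The second phase uses $+Hb_i$ in the same way. After all phases we return to the default law. The drift is at most $(2m+1)\eta$.

Suppose that at a time $t>n/2$ all of $\mathcal A$ has appeared and the planted points sum to
$$-Hy(b_i+e),\qquad 1\le y\le\frac n{20\sqrt D},\qquad|e|_\infty\le\frac1{10D}.\tag{3}$$
Then $|\mu_t|\le H/4$. Planted points have norm at least $H$, so the nearest neighbour belongs to $\mathcal A$. For $a\in\mathcal A$,
$$\left|\frac{t|a|^2-2t\langle a,\mu_t\rangle}{2Hy}-\langle a,b_i\rangle\right|\le\frac1{10}+\frac{nD}H=\frac15 .$$
The summary therefore minimizes the integer $\langle a,b_i\rangle$ over $\mathcal A$. In each of three cases, we arrange that with probability $1-o(1)$ condition (3) holds at the end of the first phase of every $i$.

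*Oblivious drift, $\gamma\le1/2$.* Each phase has length $\ell=\lfloor n/(4m)\rfloor$. Take $y=\lceil c_3mD^2\log n\rceil$ for a large constant $c_3$, and $\eta=y/\ell=O(1/\log n)$. The drift is $O(m^3\log^5n/n)\le V$. At the relevant time, the planted sum has mean $-Hyb_i$, and the expected number of planted points is at most $2my$. By Bernstein's inequality, a coordinate deviates by more than $Hy/(10D)$ with probability at most $2\exp(-\Omega(y/(mD^2)))$. A union bound gives (3).

*Oblivious drift, $\gamma>1/2$.* Take phases of length one and $\eta=1$. The drift is at most $2m+1\le V$, and (3) holds with $y=1$ and $e=0$.

*Adaptive drift.* Take $\eta=m\lceil\log n\rceil/n$, and end each phase when its planted point first appears. The phases have total expected length $2m/\eta=o(n)$, so they finish with probability $1-o(1)$. The drift is $O(m^2\log n/n)\le V$. Again $y=1$ and $e=0$.

In each case $B=O(\log n)$, and the stream is generated in time $n^{1+o(1)}$. We verify each proposed orthogonal pair, so success is needed for only one group containing a solution. The supposed algorithm would solve the instance in expected time
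$$O(u/m)\big(n^{1+o(1)}+n^{1-\varepsilon+o(1)}\kappa\big)=u^{2-\Omega(1)}.$$
Stopping at a large constant multiple of this time contradicts OVH. ∎

## 5 Conclusion

Under OVH, total drift determines the exponent of exact incremental centroid summarization. For $V=n^\gamma$ with $-1<\gamma\le1$, that exponent is $1+\max\{(1+\gamma)/3,\gamma\}$ under oblivious drift and $(3+\gamma)/2$ under adaptive drift. Subquadratic time is thus possible for every $\gamma<1$, while nearly linear time is impossible for every $\gamma>-1$.

The upper bounds concern expected total time. Their polynomial factors in $D$, $B$ and $\log n$ are large, and we make no claim of practical speed. Reducing these factors, and finding the optimal exponents for other measures of drift, remain open.

## A Theoretical Proofs

### A.1 Proof of Proposition 1

Shapes are integral, and their traces shrink by a factor of at least $\Gamma^2$ in each generation. This bounds the depth.

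Within a run, the change from $M$ to $M+\omega([s,t])$ either increases the rank or at least doubles $\operatorname{pdet}$, because $\omega([s,t])\not\preceq M$. The pseudodeterminants lie between 1 and $2^{\tilde O(1)}$. So a run contains $\tilde O(1)$ children.

By superadditivity, the matrices $M'$ rejected at the resets of $W$ sum to at most $\omega(W)\preceq M_W$. Each has $\operatorname{tr}(M_W^+M')>\Gamma^{-2}$, so there are at most $d\Gamma^2$ resets. This bounds the number of children. A step completes at most $L+1$ dyadic intervals, so maintaining all current windows takes time $\tilde O(1)$.

If $W$ starts at $s$, its queries lie in $q_s+E(M_W)$ by (1). By (2), the region of a child lies in $q_s+2E(M_W)\subseteq\Pi_W$. Finally, superadditivity bounds every shape in a run $J$ by $\omega(J)$. With (2), this gives the last assertion. ∎

### A.2 Proof of Proposition 2

The gradients of any $d+2$ functions satisfy a nontrivial affine dependence. A common value of these functions forces the corresponding linear relation among their $\theta_j$. This has probability at most $2^{-(d+3)K}$. A union bound over at most $N^{d+2}$ choices proves (S1).

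There are $N^{O(d)}$ sets of the form $\{i:F_i(x)<y\}$. Given $R_l$, a set with more than $\lambda2^{l-a}$ members in $R_l$ misses $R_a$ with probability at most $e^{-\lambda}$. Take $\lambda$ to be a large multiple of $dK$, and apply a union bound. The set with $y=\min_{j\in R_a}F_j(x)$ misses $R_a$, so it is small. By (S1), at most $d+1$ further functions equal $y$. This proves (S2). ∎

### A.3 Proof of Proposition 5

Pull the functions back through $\Phi$. This preserves (S1) and (S2), and it turns blocking in $\Phi(\mathbb B)$ into blocking in $\mathbb B=\mathbb B(z,\rho)$. Call a cell *flat* if it meets $\mathbb B$ and is not sharp. In the first two steps we fix a level, and write $Y_j$ for its cells.

**A common transversal direction.** We claim that, for some unit vector $\bar u$, every line parallel to $\bar u$ that meets $\mathbb B$ meets every flat cell. This is clear if there is no flat cell. It is also clear if all cells meeting $\mathbb B$ have identical functions, since they then contain $\mathbb B$.

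Otherwise fix a flat cell $Y$. Let $Y'$ be a cell that meets $\mathbb B$ and has a different function. The hyperplane where the two functions agree meets $\mathbb B$ and separates the cells. So it has a unit normal $u\in\mathcal N(Y)$ with $-u\in\mathcal N(Y')$. In particular, we can choose $\bar u\in\mathcal N(Y)$. It follows that, for every flat $Y'$, each vector of $\mathcal N(Y')$ spans a line within $60^\circ$ of $\bar u$.

If a line parallel to $\bar u$ met $\mathbb B$ and missed $Y'$, separation would give a vector of $\mathcal N(Y')$ orthogonal to $\bar u$. This proves the claim.

**Ordering the flat cells.** Let $\beta_i$ be the slope of $F_i$ in direction $\bar u$, and let $\Omega=\mathbb B+\mathbb R\bar u$. Fix a flat cell $Y_j$. A point $x\in\Omega\setminus Y_j$ is *right* of $Y_j$ if $x-\lambda\bar u\in Y_j$ for some $\lambda>0$, and *left* otherwise. If a function of this level has $F_i(x)<F_j(x)$, then $\beta_i<\beta_j$ when $x$ is right, and $\beta_i>\beta_j$ when $x$ is left. This has three consequences.

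(a) Within $\Omega$, any cell of slope $\beta_j$ is contained in $Y_j$. So flat cells of equal slope coincide in $\Omega$, and by (S1) there are at most $d+1$ of them.

(b) A connected subset of $\Omega$ that meets cells of slopes $\beta\le\beta_j\le\beta'$ also meets $Y_j$. Otherwise the union of the cells of smaller slope and the union of those of larger slope would split it into two disjoint, nonempty, relatively closed sets.

(c) Among the slopes of cells meeting $\mathbb B$, consider the next below and the next above $\beta_j$. If each is absent or is the slope of a flat cell, then $Y_j$ is plain in $\mathbb B$.

To prove (c), let $i$ and $i'$ index those flat cells, using $j$ for an absent one. Let $x\in\mathbb B$ be right of $Y_j$. Then the lower slope exists, and $x$ lies in a cell of slope at most $\beta_i<\beta_j$. By (b), the segment parallel to $\bar u$ from $Y_j$ to $x$ meets $Y_i$ at some point $x'$. The function $F_i-F_j$ is nonpositive at $x'$ and strictly decreasing along the segment. If $x'=x$, it is negative there because $x\notin Y_j$. Thus $F_i(x)<F_j(x)$ in either case. Also $F_{i'}(x)\ge F_j(x)$, since $\beta_{i'}\ge\beta_j$. Points on the left are symmetric.

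By (a) and (c), at most $(2d+3)s_a$ cells of level $a$ are not plain.

**Following the chains.** Fix a non-plain cell of level $a<l$, and consider the flat level-$l$ cells reached from it by chains. Choose two of them with the smallest and largest slopes. Their chains give a polygonal path in $\mathbb B$ joining these two cells. It has at most $2L$ segments, each contained in a cell of some level $b\in[a,l]$. By (b), every flat level-$l$ cell reached meets this path.

If the level-$l$ cell of $i$ meets a segment in the level-$b$ cell of $j$, then $F_i\le F_j$ somewhere on the segment, and hence at an endpoint. By (S2), at most $2\Lambda2^{l-b}$ indices $i$ have this property. So the fixed cell blocks $\tilde O(2^{l-a})$ flat cells of level $l$. Sum over the non-plain cells, and add the sharp and non-plain cells of level $l$. ∎

### A.4 Proof of Proposition 6

Nothing is sharp when $d'=1$, so let $d'\ge2$. By Gaussian coupling, $\zeta$ is w.h.p. within $\tilde O(\rho)$ of a Gaussian $\zeta'$ with the same mean and covariance. On this event, sharpness at $(\zeta,\rho)$ implies sharpness at $(\zeta',\rho')$ for a suitable $\rho'=\tilde O(\rho)$.

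Suppose $u,u'$ witness sharpness at $(z,\rho')$. Lagrange's identity gives coordinates $a<b$ with
$$|u_au'_b-u_bu'_a|\ge1/(2d').$$
Let $T_{ab}$ be the set of centres $z$ that have such witnesses. We claim that its intersection with any plane parallel to the $(a,b)$ coordinate plane is covered by $O(d^2)$ sets of diameter at most $32d'\rho'$.

For $z$ in this intersection, let $\Delta_z$ be the triangle spanned by 0 and the projections of $u,u'$ onto the coordinate plane. Its area is at least $1/(4d')$ and its perimeter is at most 4. So its inradius is at least $1/(8d')$. It therefore contains one of a fixed family of $O(d^2)$ discs of radius $1/(16d')$.

Any other point $z'$ of the intersection is within $\rho'$ of $Y$. Hence $\langle w,z'-z\rangle\le2\rho'$ for all $w\in\Delta_z$. If $\Delta_z$ and $\Delta_{z'}$ contain the same disc, then $|\langle w,z'-z\rangle|\le2\rho'$ throughout that disc. This gives $|z'-z|\le32d'\rho'$ and proves the claim.

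Write $\zeta'$ as a Gaussian with covariance $\operatorname{diag}(\sigma_0^2,\sigma^2,\dots,\sigma^2)$ plus an independent remainder. Condition on the remainder and on all coordinates except $a,b$. A coordinate with standard deviation $\sigma'$ lies in a given interval of length $O(d\rho')$ with probability at most $\min\{1,O(d\rho'/\sigma')\}$. Multiply the bounds for the two coordinates, then sum over the covering sets and over $a<b$. ∎

### A.5 Proof of Proposition 7

We take $s=0$, since the alignment of the dyadic intervals plays no role. Let $\delta_t$ be the total variation distance between the laws of $v_{t-1}$ and $v_t$, with $\delta_1=0$. Choose a power of two $\kappa\ge1$ such that
$$\kappa^3\ge NV,\qquad\kappa\ge4KV,\qquad\kappa=\tilde O(\kappa_{\rm obl}(N,V)).$$
Since $X_l\le2^l(N+1)$, we may assume $\kappa<N$. For the same reason, we may neglect the failure of events that hold w.h.p.

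**Step 1: Piecewise constant laws.** Greedily divide the steps into at most $\kappa^2+1$ *segments*, each with internal drift at most $\eta=V/\kappa^2\le1/2$. The pointwise minimum of the laws in a segment has mass at least $1-\eta$. So these laws can be written as $(1-\eta)Q+\eta Q_t$, with $Q$ common to the segment.

Call a step *exceptional* if it is drawn from the second component. The expected number of exceptional steps is $N\eta\le\kappa$, so w.h.p. there are at most $K\kappa$. From now on, condition on their positions and values. The steps remain independent, and each nonexceptional step has the law $Q$ of its segment. At a segment starting with step $t$, the law $Q$ changes by at most $\delta_t+2\eta$ in total variation.

**Step 2: Norms adapted to the noise.** Fix a *scale* $m\in\{\kappa,2\kappa,\dots,N\}$, and put $h=Km$. Let $v'_t$ be an independent copy of $v_t$. Let $\nu_t$ be the sum of the laws of $v_i-v'_i$ over $i\le t$. For a set $A$ of integer vectors in the box $[-2^{B+1},2^{B+1}]^d$, put
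$$\Sigma_t(A)=\sum_{x\in A}\nu_t(x)\,xx^\top .$$
Call $A$ *stable* if $xx^\top\preceq\Sigma_t(A)/h$ for all $x\in A$. Unions of stable sets are stable, so there is a largest one, $A_t$. It is symmetric and increases with $t$. Write $\Sigma_t=\Sigma_t(A_t)$.

We claim that
$$\nu_t(A_t^{\,c})=\tilde O(m).\tag{4}$$
This is outlier removal in the sense of Blum et al. (1998) and Dunagan & Vempala (2004). We include the short argument. Start with the whole box, and repeatedly replace $A$ by
$$A'=\{x\in A:xx^\top\preceq\Sigma_t(A)/(2h)\}.$$
Since $\sum_{x\in A}\nu_t(x)x^\top\Sigma_t(A)^+x\le d$, a round removes mass at most $2hd$. If $\Sigma_t(A')\succeq\Sigma_t(A)/2$, then $A'$ is stable and we stop. Otherwise the rank drops or the pseudodeterminant at least halves.

If the rank does not drop, the range of $\Sigma_t(A)$ has a basis of integer vectors $x$ with $xx^\top\preceq\Sigma_t(A)$. Averaging these inequalities gives $\operatorname{pdet}\Sigma_t(A)\ge d^{-d}$. All pseudodeterminants are at most $2^{\tilde O(1)}$. So there are $\tilde O(1)$ rounds, which proves (4).

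Let $T_0=0$, and let $T_{i+1}$ be the first $t>T_i$ with $\Sigma_t\not\preceq2\Sigma_{T_i}$. Stability likewise gives $\operatorname{pdet}\Sigma_t\ge d^{-d}$, so there are $\tilde O(1)$ such times. An *epoch* consists of the steps after one such time $T$ and strictly before the next, or up to $N$ if there is no next.

For this epoch, write $\Sigma_T=hGG^\top$, where $G$ has full column rank. Define $\|Gy\|=|y|$, and $\|x\|=\infty$ outside the range of $G$. For steps in the epoch, put
$$a_t=\mathbb E\min\{1,\|v_t-v'_t\|^2\},$$
and put $a_t=0$ at the times $T_i$. At the last step $t$ of an epoch, (4) holds and $\Sigma_t\preceq2\Sigma_T$. So the sum of $a_t$ over the epoch is at most $\tilde O(m)+2hd$. Hence
$$\sum_ta_t=\tilde O(m).\tag{5}$$

The steps before the epoch supply noise in this norm. Condition on the unordered pairs $\{v_i,v'_i\}$ for $i\le T$, and on the order of those pairs whose difference is outside $A_T$. The other pairs have independent uniform orders. By the matrix Chernoff bound, w.h.p. over this conditioning,
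$$q_T=o+G\xi_*,\qquad\xi_*=\sum_i\epsilon_iy_i,\qquad|y_i|\le\tfrac12,\qquad\operatorname{Cov}\xi_*\succeq\tfrac h8I\succeq mI.\tag{6}$$
Here $o$ and the $y_i$ are fixed, and the $\epsilon_i$ are independent signs. They are independent of all later steps. We use this conditioning separately for each scale and epoch.

For a step in the epoch, choose a centre $c_t$, depending only on its law and on the norm, such that $\mathbb E\min\{1,\|v_t-c_t\|^2\}\le a_t$. The step is an *outlier* if $\|v_t-c_t\|>1$, which has probability at most $a_t$. Let $\tilde v_t$ equal $c_t$ for an outlier and $v_t$ otherwise. Put
$$g_t=\mathbb E\tilde v_t,\qquad\chi_t=\tilde v_t-g_t.$$
The $\chi_t$ are independent and centred, with $\|\chi_t\|\le2$ and $\mathbb E\|\chi_t\|^2\le a_t$.

**Step 3: Cutting time into pieces.** Write $a_t^{(m)}$ to show the scale. Give step $t$ the weight
$$w_t=\frac1N+\sum_m\frac{a_t^{(m)}}m+\frac{\mathbf 1[t\text{ is exceptional or is a }T_i\text{ at some scale}]}\kappa+\mathbf 1[t\text{ starts a segment}]\Big(\frac1{\kappa^2}+\frac{\delta_t}V\Big),$$
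with $0/0=0$. By (5), the total weight is $\tilde O(1)$. Call a step *special* if either indicator is nonzero.

At scale $m$, *mark* each step independently, with probability $mw_t$ if $mw_t\le1/8$ and with probability one otherwise. A *cut* is a step that is marked or is an outlier. At a given scale, cuts are independent and have probability at most $9mw_t$. Removing the cut steps splits the times $0,\dots,N$ into intervals called *pieces*. By Chernoff and union bounds, w.h.p. the following hold at every scale $m<N$.

- There are $\tilde O(m)$ cuts.
- Every interval of unmarked steps has weight at most $K/m$.
- Every interval of steps of weight at most $K/m$ contains $O(K)$ cuts of scale $2m$.

At scale $N$ every step is a cut. If a cell is blocked in $C(J)$, then $J$ has at least one step. So either $J$ contains a cut of scale $\kappa$, or it lies in a piece of some scale $m$ and contains a cut of scale $2m$. Monotonicity of blocking gives
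$$X_l\le\tilde O\Big(2^l\kappa+\sum_m\ \sum_{J\text{ a piece of scale }m}\#\{\text{level-}l\text{ cells blocked in }C(J)\}\Big).\tag{7}$$

We will prove the following statement at each scale.

> $(\ast)$ With high probability, each piece $J$ with at least one step has a chart and a ball whose image contains $C(J)$. They can be chosen so that each fixed cell is sharp for $\tilde O(\kappa)$ pieces in expectation.

There are $2^a$ cells of level $a$. So $(\ast)$, (7) and Proposition 5 give $\mathbb EX_l=\tilde O(2^l\kappa)$, as required.

We first describe the charts. The steps of a piece are nonexceptional and lie in one epoch. For a sequence $y=(y_t)$, define
$$[y]_J^2=\sum_I\Big\|\sum_{t\in I}y_t\Big\|^2,$$
with $I$ ranging as in $\omega(J)$. With high probability,
$$[\chi]_J=\tilde O(1)\quad\text{for every interval in an epoch with weight at most }K/m.\tag{8}$$
To see this, fix a dyadic length, and place the vectors belonging to different $I$ in orthogonal copies of the space. Their total variance is at most $\sum a_t\le K$, so vector Bernstein applies. Then take a union bound over the lengths and intervals.

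Now let $g\in\mathbb R^d$ and $\lambda>0$. Suppose that a piece $J$ starts at time $s$, has at most $\lambda\rho$ steps, and satisfies $[v-g]_J\le\rho$. Let $\Psi=[\,\lambda g\mid G\,]$. Then $v_I=\Psi\zeta_I$, where $\zeta_I=\big(|I|/\lambda,\ G^+(v_I-|I|g)\big)$ and $\sum_I|\zeta_I|^2\le(L+2)\rho^2$. Thus $\omega(J)\preceq\tilde O(\rho^2)\Psi\Psi^\top$. By (1),
$$C(J)\subseteq q_s+\Psi\,\mathbb B(0,\tilde O(\rho)).\tag{9}$$

**Step 4: Coarse scales, $\kappa\le m\le\kappa^2$.** A piece has at most $KN/m$ steps. They satisfy $a_t\le1/8$ and $\sum a_t\le K$. At a segment boundary the law $Q$ changes by at most $2Vw_t$. So any two laws in the piece are within
$$\tau=2KV/m\le1/2$$
in total variation.

Let $t^*$ minimize $a_t$ over the piece. For any step $t$ of the piece, couple the laws of $v_t$ and $v_{t^*}$ so that they agree with probability at least $1-\tau$. Some common value $x$ then satisfies
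$$\min\{1,\|x-c_t\|^2\}+\min\{1,\|x-c_{t^*}\|^2\}\le4a_t<1.$$
Hence $\|c_t-c_{t^*}\|\le4\sqrt{a_t}$. Under the coupling, $\|\tilde v_t-\tilde v_{t^*}\|$ has $L^2$ norm at most $6\sqrt{a_t}$, and it vanishes outside an event of probability at most $\tau+2a_t$. Cauchy–Schwarz gives
$$\|g_t-g_{t^*}\|\le6\sqrt{\tau a_t}+9a_t .$$
Summing over the piece,
$$\sum_t\|g_t-g_{t^*}\|\le6\sqrt{\tau\cdot\frac{KN}m\cdot K}+9K=\tilde O\Big(1+\frac{\sqrt{NV}}m\Big).$$
On the piece we have $v_t=g_t+\chi_t$. By (8), we can therefore apply (9) with $g=g_{t^*}$ and with $\lambda$ equal to the number of steps. The resulting radius is
$$\rho=\tilde O(1+\kappa^{3/2}/m).$$

Condition on the marks and steps of the epoch, and on the data in (6). This fixes the pieces of the epoch and their matrices $\Psi$. Each piece starts at $o_J+\Psi(0,\xi_*)$ for a fixed vector $o_J$. Use the chart $\zeta\mapsto o_J+\Psi\zeta$ and the ball centred at $(0,\xi_*)$.

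Proposition 6 applies with $\sigma^2=m$ and $\sigma_0=0$. Summed over $\tilde O(m)$ pieces, the expected number for which a fixed cell is sharp is
$$\tilde O(\rho^2+\rho\sqrt m)=\tilde O\Big(1+\frac{\kappa^3}{m^2}+\sqrt m+\frac{\kappa^{3/2}}{\sqrt m}\Big)=\tilde O(\kappa).$$
This proves $(\ast)$ at the coarse scales.

**Step 5: Fine scales, $m>\kappa^2$.** Here we also need randomness in the direction of the mean step. It comes from the lengths of earlier pieces.

All special steps are now marked. They divide the other steps into $\tilde O(\kappa^2)$ *stretches*. On a stretch, the law, the norm, $c_t$, $g_t=g$ and $w_t=w$ are constant. If $mw>1/8$, all its steps are cuts and there is nothing to prove. Otherwise its steps and marks are i.i.d., with cut probability $p\in[mw,2mw]$, so $p\le1/4$. A piece has at most $2K/p$ steps. By (8), inclusion (9) holds with
$$\Psi=[\,g/p\mid G\,]$$
and radius $\rho=\tilde O(1)$.

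Extend the stretch to an infinite i.i.d. sequence. The possibly empty words of non-cut steps preceding successive cuts are i.i.d., and they are independent of the values of the cut steps. If word $i$ has $n_i$ steps, put
$$\xi_i=\Big(pn_i,\ G^+\sum_{t\in\text{word }i}(v_t-g)\Big).$$
Then $\Psi\xi_i$ is the sum of that word. For $i\ge0$, the piece after the first $i$ cuts of the stretch starts at $o_i+\Psi\zeta_i$, where
$$\zeta_i=(0,\xi_*)+\xi_1+\dots+\xi_i .$$
The vector $o_i$ depends only on the data conditioned on in (6), the steps between $T$ and the stretch, and the values of the cut steps. Condition on these. We use the chart $\zeta\mapsto o_i+\Psi\zeta$ and the ball centred at $\zeta_i$.

With high probability $n_i\le K/p\le KN$. Vector Bernstein and a union bound over the possible lengths then give $|\xi_i|\le\rho$ w.h.p., after enlarging $\rho=\tilde O(1)$ if necessary. Replace each $\xi_i$ by its law conditioned on this bound. This changes all probabilities under consideration by a negligible amount.

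Since $n_i$ is geometric and $p\le1/4$, each of the events $pn_i\le1$ and $pn_i\ge2$ has probability bounded below by an absolute constant. This remains true after the conditioning. So the first coordinate of $\xi_i$ has variance at least an absolute constant $c_0>0$. For a vector $\psi=(\alpha,\theta)$ with $\alpha\in\mathbb R$, we obtain
$$c_0\alpha^2\le2\operatorname{Var}\langle\psi,\xi_1\rangle+2\rho^2|\theta|^2,\qquad\operatorname{Var}\langle\psi,\zeta_i\rangle\ge i\operatorname{Var}\langle\psi,\xi_1\rangle+m|\theta|^2 .$$
For $i=\tilde O(m)$, these inequalities imply
$$\operatorname{Cov}\zeta_i\succeq\operatorname{diag}(i,m,\dots,m)/\tilde O(1).$$
By Proposition 6, a fixed cell is sharp at $(\zeta_i,\rho)$ with probability $\tilde O\big(1/\sqrt{m(i+1)}\big)$.

A stretch $S$ of total weight $w(S)$ has w.h.p. at most $i_S=O(m\,w(S)+K)$ cuts. These deterministic bounds sum to $\tilde O(m+\kappa^2)=\tilde O(m)$. Sum first over $i\le i_S$ and then over the $\tilde O(\kappa^2)$ stretches. By Cauchy–Schwarz, the expected number of sharp pieces is
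$$\tilde O\Big(\sum_S\sqrt{i_S/m}\Big)=\tilde O(\kappa).$$
This proves $(\ast)$ at the fine scales and completes the proof. ∎

**Discussion.** The term $\kappa^{3/2}/\sqrt m$ in Step 4 bounds the contribution $\sqrt{NV/m}$ of the drift. Balancing that contribution against the $m$ pieces of the coarsest scale gives $m=(NV)^{1/3}$. The argument needs later steps to be independent of the signs in (6), which is exactly what adaptive drift destroys.

### A.6 Proof of Proposition 8

Put $\tau=\sqrt{V/N}$. We divide time into episodes. When an episode starts at time $s$, let $Q$ be the conditional law of $v_{s+1}$. Given the past, couple each later step $v_t$ maximally with a vector $v'_t$ of law $Q$, using fresh randomness. Conditionally on the history at time $s$, the $v'_t$ are i.i.d.

A new episode starts at the first time $t$ at which $v_t\ne v'_t$, or at which the conditional law of $v_t$ is more than $\tau$ away from $Q$ in total variation. If $V=0$, there is one episode. Otherwise at most $V/\tau$ episodes end for the second reason. At most $N\tau$ others end in expectation, because each remaining step disagrees with conditional probability at most $\tau$. The expected number of episodes is thus at most $1+2\sqrt{NV}$.

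During an episode, the queries coincide with an initial part of the i.i.d. walk started at $q_s$. By Proposition 7 with zero drift, intervals contained in the episode contribute $\tilde O(2^l)$ to $X_l$ in conditional expectation. Intervals crossing a given boundary between episodes contribute at most $2^l$. Summing over the episodes proves the proposition. ∎

## B Additional Related Work

**Distribution drift.** Measuring drift by total variation between consecutive laws goes back to Bartlett (1992) and Barve & Long (1996). Cumulative variation budgets are standard in non-stationary optimization (Besbes et al., 2015). Those works bound prediction error or regret, whereas the cost studied here is the time needed for exact answers. Meir & Paz (2025) interpolate between random and adversarial updates for dynamic graph problems, using a different perturbation model. We know of no earlier tight running-time bound for centroid summarization under drift.

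**Exact geometric search.** Random samples with conflict lists come from Clarkson (1988) and the $\varepsilon$-net method of Haussler & Welzl (1987). Our way of reporting the lowest $k$ functions from a sample hierarchy follows Chan (2000). Building a structure only where it is queried is the idea of deferred data structuring (Karp et al., 1988). The point-location structures of Clarkson (1988) and Meiser (1993) answer arbitrary queries quickly, but the exponent of $n$ in their space bounds grows with $D$. Kinetic data structures (Basch et al., 1999) reuse certificates during motion and are usually analysed for algebraic trajectories in fixed dimension. The connection between exact nearest neighbours and Orthogonal Vectors is standard (Alman & Williams, 2015). Theorem 2 adds the count of how many such queries a given amount of drift can encode.
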